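\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xb}{\overline{x}}
\newcommand{\Lz}{\mathcal{L}_{\zeta}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\argmin}{argmin}

\title{A Short Proof of Linear Convergence in\\ Weakly Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Khademi and Lara proved that the proximal point method converges linearly for
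weakly quasar-convex functions with local quadratic growth. We give a short
geometric proof of their theorem, directly from the definitions and under the same
hypotheses. If a new iterate fell outside a certain ball around the minimizer, then
its projection onto that ball would be a better solution of the proximal
subproblem. This one comparison replaces the first-order inequality on which the
earlier analysis is built. It also gives a smaller contraction factor, which is
attained for small step sizes. As complements, we recover the residual stopping
rule and shorten the proof that the Moreau envelope is weakly quasar-convex.

\medskip
\noindent\emph{Keywords}: Proximal point method; Weak quasar-convexity; Quadratic
growth; Linear convergence; Moreau envelope.

\medskip
\noindent{\bf Mathematics Subject Classification: 90C26, 49M37, 65K05.}
\end{abstract}

\section{Introduction}\label{sec:intro}

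The proximal point method converges linearly for strongly convex
functions~\cite{Roc}, and much recent work asks how little convexity this behavior
requires. One way to relax convexity is to impose it only on the segments that end
at a minimizer, which leads to star-convexity~\cite{NP} and
quasar-convexity~\cite{HMR,HSS}. Another is to tolerate a quadratic error, which
leads to weak convexity. Khademi and Lara~\cite{KL} combined the two in the notion
of \emph{weak quasar-convexity}. Their main result, \cite[Theorem~26]{KL}, gives
linear convergence on every sublevel set where the quadratic growth constant exceeds
the modulus of weak quasar-convexity.

The proof in \cite{KL} rests on a first-order inequality for proximal points,
\cite[Proposition~22]{KL}, which is derived from a difference quotient by a passage
to the limit. It follows the analysis of strongly quasar-convex functions by de
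Brito, Lara and Liu \cite[Proposition~15 and Theorem~18]{BLL}. Other analyses use
subgradient inequalities instead. Liao, Ding and Zheng
\cite[Theorems~3.1 and~4.3]{LDZ} treat weakly convex functions in this way, and
Brito, Lara and Yuan \cite[Theorem~4.7 and Remark~5.9]{BLY} treat locally Lipschitz
functions with a strongly star-monotone Clarke subdifferential. For lower
semicontinuous weakly quasar-convex functions, a subgradient characterization is now
available in \cite[Theorem~14]{MSHS}.

The closest precedent for our argument is the work of Khanh and Lara~\cite{KhL} on
strongly star quasiconvex functions. They prove linear convergence of the method for
that class \cite[Theorem~36]{KhL}. They also show that such a function remains
nondecreasing along the rays from its minimizer after a quadratic is subtracted
(\cite[Corollary~16]{KhL}; see also \cite[Proposition~8]{MSHS}). We borrow this
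monotonicity idea and combine it with two classical ones. The first is completing
the square in a proximal subproblem \cite[Chapter~6]{Beck}. The second, familiar in
one variable from thresholding rules~\cite{AF}, is that a penalty which grows with
the distance from the origin cannot push a proximal point outward. No result from
these sources is invoked in our proofs.

Our contribution is a proof of \cite[Theorem~26]{KL} in which each of the three
assertions comes from testing the proximal subproblem at a single point. The
previous iterate gives the invariance of the sublevel set, a projection onto a ball
gives the contraction, and the minimizer gives the convergence of the function
values. No first-order inequality, difference quotient or subdifferential is needed.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:ppm} contains
the theorem and its entire proof. Section~\ref{sec:further} collects three
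complements that the proof does not use. Section~\ref{sec:conclusion} closes the
paper.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We work in $\R^n$ with the Euclidean inner product and norm, and we put
$\N_0:=\{0,1,2,\dots\}$. Throughout, $h:\R^n\to\R\cup\{+\infty\}$ is proper and
lower semicontinuous, $\dom(h):=\{x: h(x)<+\infty\}$, and $\xb$ is a global
minimizer of $h$.

\begin{definition}[Weak Quasar-Convexity {\cite[Definition~2]{KL}}]
Let $\rho\ge0$ and $\gamma\in\,]0,1]$. We call $h$ \emph{$(\rho,\gamma)$-weakly
quasar-convex with respect to $\xb$} if, for all $x\in\dom(h)$ and
$\lambda\in[0,1]$,
\begin{equation}\label{eq:wqc}
 h(\lambda\xb+(1-\lambda)x)\le\gamma\lambda h(\xb)+(1-\gamma\lambda)h(x)
 +\tfrac{\gamma\rho}{2}\lambda\left(1-\tfrac{\lambda}{2-\gamma}\right)\|x-\xb\|^2 .
\end{equation}
\end{definition}

For $\zeta>0$, let $\Lz:=\{x\in\R^n: h(x)\le h(\xb)+\zeta\}$. The \emph{$\mu$-local
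quadratic growth condition} with parameter $\zeta$ is
\begin{equation}\label{eq:qg}
 h(x)-h(\xb)\ge\tfrac{\mu}{2}\|x-\xb\|^2,\quad\forall x\in\Lz .
\end{equation}

For $\beta>0$ and $x\in\R^n$, the objective of the proximal subproblem is
\begin{equation}\label{eq:Phi}
 \Phi(z):=h(z)+\tfrac{1}{2\beta}\|z-x\|^2 .
\end{equation}
It is proper and lower semicontinuous, and it is coercive because $h\ge h(\xb)$.
Hence $\Prox_{\beta h}(x):=\argmin_{\R^n}\Phi$ is nonempty. The minimum value
$h^\beta(x):=\min_{\R^n}\Phi$ defines the \emph{Moreau envelope} of $h$.

Replacing $h$ by $h(\xb+\cdot)-h(\xb)$ and translating all points preserves these
notions. In the proofs we may therefore assume that
\begin{equation}\label{eq:normal}
 \xb=0\quad\text{and}\quad h(0)=0 .
\end{equation}

\section{The Proximal Point Method and Its Convergence}\label{sec:ppm}

We study the following iteration. The step sizes need not be bounded above, and any
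solution of the subproblem may be selected.

\begin{algorithm}[H]
\caption{Proximal Point Method (PPM)}\label{alg:ppm}
\textbf{Input:} $x^0\in\R^n$, $\beta'>0$, and step sizes $\beta_k\ge\beta'$ for
$k\in\N_0$.

\textbf{Iterate:} For $k=0,1,2,\dots$, choose $x^{k+1}\in\Prox_{\beta_k h}(x^k)$.
\end{algorithm}

The next statement is \cite[Theorem~26]{KL}, supplemented by the first estimate in
$(b)$ and the explicit bound in $(c)$.

\begin{theorem}[Linear Convergence of PPM]\label{thm:main}
Let $h$ be proper, lower semicontinuous and $(\rho,\gamma)$-weakly quasar-convex
with respect to $\xb\in\argmin_{\R^n}h$. Suppose that \eqref{eq:qg} holds with
$\mu>\rho$ and $\zeta>0$, and set
\[
 \nu:=\frac{\gamma(\mu-\rho)}{2},\qquad
 \tau:=\frac{1}{1+(\mu-\rho)\gamma\beta'}\in\,]0,1[ .
\]
If $\{x^k\}_k$ is generated by Algorithm~\ref{alg:ppm} from $x^0\in\Lz$, then for
every $k\in\N_0$:
\begin{itemize}
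\item[$(a)$] $x^k\in\Lz$.
\item[$(b)$] $\|x^{k+1}-\xb\|\le\frac{1}{1+\beta_k\nu}\|x^k-\xb\|$, and consequently
\[
 \|x^{k+1}-\xb\|^2\le\tau\|x^k-\xb\|^2\le\tau^{k+1}\|x^0-\xb\|^2 .
\]
\item[$(c)$] $0\le h(x^{k+1})-h(\xb)\le\frac{\tau^k}{2\beta'}\|x^0-\xb\|^2$. In
particular, $h(x^k)\to h(\xb)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}, and write $x:=x^k$, $y:=x^{k+1}$ and $\beta:=\beta_k$, so
that $y$ minimizes $\Phi$ in \eqref{eq:Phi}.

\smallskip\noindent
$(a)$: This follows by induction from $h(y)\le\Phi(y)\le\Phi(x)=h(x)$.

\smallskip\noindent
$(b)$: Put $p:=x/(1+\beta\nu)$. We claim that $\|y\|\le\|p\|$. Completing the square
gives, with a constant $C$ independent of $z$,
\begin{equation}\label{eq:square}
 \Phi(z)=\Big[h(z)-\tfrac{\nu}{2}\|z\|^2\Big]
 +\tfrac{1+\beta\nu}{2\beta}\|z-p\|^2+C .
\end{equation}
Suppose that $\|y\|>\|p\|$, and move $y$ radially to the point $w:=(1-\lambda)y$,
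$\lambda\in\,]0,1]$, with $\|w\|=\|p\|$.

The bracket in \eqref{eq:square} does not increase under this move. Indeed, by
\eqref{eq:wqc} with $1-\frac{\lambda}{2-\gamma}\le1$, and then by \eqref{eq:qg} at
$y\in\Lz$,
\begin{equation}\label{eq:radial}
 h(y)-h(w)\ge\gamma\lambda\left(h(y)-\tfrac{\rho}{2}\|y\|^2\right)
 \ge\nu\lambda\|y\|^2\ge\tfrac{\nu}{2}\left(\|y\|^2-\|w\|^2\right).
\end{equation}
The distance to $p$ strictly decreases. Indeed, $\|y-w\|=\|y\|-\|p\|$, so the
Cauchy--Schwarz inequality gives
\[
 \|y-p\|^2-\|w-p\|^2=\|y\|^2-\|p\|^2-2\langle y-w,p\rangle\ge(\|y\|-\|p\|)^2>0 .
\]
Thus $\Phi(w)<\Phi(y)$, which is impossible. This proves the claim, and the rest of
$(b)$ follows from $(1+\beta\nu)^2\ge1+2\beta'\nu=1/\tau$.

\smallskip\noindent
$(c)$: We have $0\le h(y)\le\Phi(y)\le\Phi(0)=\frac{1}{2\beta}\|x\|^2
\le\frac{\tau^k}{2\beta'}\|x^0\|^2$, by $(b)$.
\end{proof}

The iterates therefore converge $Q$-linearly, the values converge $R$-linearly, and
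both errors fall below $\varepsilon$ within $O(\ln(\varepsilon^{-1}))$ steps. This
includes \cite[Corollaries~27 and~28]{KL}, with the factor $\tau$ in place of
$\sqrt{\tau}$ for the values.

\begin{remark}[Comparison with Earlier Proofs]
In the notation above, the proof in \cite{KL} begins by establishing
\begin{equation}\label{eq:first-order}
 h(y)-h(\xb)\le\tfrac{1}{\gamma\beta}\langle y-x,\xb-y\rangle
 +\tfrac{\rho}{2}\|y-\xb\|^2 .
\end{equation}
This takes a one-parameter family of test points, two quadratic identities and a
limit. Part $(b)$ then needs a second use of the three-point identity, and part
$(c)$ needs a second use of \eqref{eq:first-order} and an estimate of the step
length.

The shortest alternative that we can assemble from the literature derives
\eqref{eq:first-order} from the optimality condition $(x-y)/\beta\in\partial h(y)$
and \cite[Theorem~14]{MSHS}. It then applies \eqref{eq:qg} and the Cauchy--Schwarz
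inequality, as for strongly (star-)monotone operators \cite{BLY,Roc}. That route
also yields the factor $1/(1+\beta\nu)$, for which we claim no novelty. However, it
requires a subdifferential for lower semicontinuous functions and a sum rule, and
the limiting argument is still present inside the cited characterization. The proof
above bypasses \eqref{eq:first-order} altogether: \eqref{eq:wqc} and \eqref{eq:qg}
are each used once, in the line \eqref{eq:radial}.
\end{remark}

\section{Further Results}\label{sec:further}

\subsection{The Proximal Residual}

The stopping rule of \cite[Section~4.1]{KL} can also be justified without
\eqref{eq:first-order}. The second bound below is obtained there under global
quadratic growth. Along the iterates, the local condition is enough.

\begin{corollary}[Residual Bounds]
Under the assumptions of Theorem~\ref{thm:main}, the residuals
$r^k:=(x^k-x^{k+1})/\beta_k$ satisfy, for every $k\in\N_0$,
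\[
 \|r^k\|\le\tfrac{1+\sqrt\tau}{\beta'}\,\tau^{k/2}\|x^0-\xb\|
 \quad\text{and}\quad
 h(x^{k+1})-h(\xb)\le\tfrac{2\mu}{\gamma^2(\mu-\rho)^2}\|r^k\|^2 .
\]
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{thm:main}$(b)$ and the triangle
inequality. For the second, keep the notation of the previous proof. We may assume
that $y\ne0$. Since \eqref{eq:radial} uses quadratic growth only at $y$, the
estimate $(1+\beta\nu)\|y\|\le\|x\|$ remains true when $\mu$ is replaced by
$m:=2h(y)/\|y\|^2\ge\mu$ in the definition of $\nu$. Hence
$\|r^k\|\ge(\|x\|-\|y\|)/\beta\ge\frac{\gamma(m-\rho)}{2}\|y\|$, and so
\[
 h(y)=\tfrac{m}{2}\|y\|^2\le\tfrac{2m}{\gamma^2(m-\rho)^2}\|r^k\|^2 .
\]
Finally, $\frac{m}{(m-\rho)^2}=\frac{1}{m-\rho}+\frac{\rho}{(m-\rho)^2}$ is
decreasing for $m>\rho$.
\end{proof}

\subsection{Moreau Envelope}

Completing a square also shortens the proof of the other theorem in \cite{KL}.
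Assume \eqref{eq:normal}, and put $c:=\frac{\gamma\rho}{2-\gamma}$ and
$G:=h+\frac{c}{2}\|\cdot\|^2$. Since
$(1-\gamma\lambda)-(1-\lambda)^2=(2-\gamma)\lambda\big(1-\frac{\lambda}{2-\gamma}\big)$,
inequality \eqref{eq:wqc} can be rewritten as
\begin{equation}\label{eq:shift}
 G((1-\lambda)x)\le(1-\gamma\lambda)G(x),
 \quad\forall x\in\dom(h),\ \forall\lambda\in[0,1].
\end{equation}
This reformulation is \cite[Proposition~8]{KL}; for the strongly quasar-convex case,
see \cite{HSS}. The argument below adapts the classical proof that partial
minimization preserves convexity.

\begin{proposition}[{\cite[Theorem~17]{KL}}]
Let $h$ be $(\rho,\gamma)$-weakly quasar-convex with respect to $\xb$, and let
$\beta>0$ satisfy $\theta:=1-c\beta>0$. Then $\xb$ minimizes $h^\beta$, and
$h^\beta$ is $(\rho/\theta,\gamma)$-weakly quasar-convex with respect to $\xb$.
\end{proposition}

\begin{proof}
Under \eqref{eq:normal} we have $0\le h^\beta(x)\le\frac{1}{2\beta}\|x\|^2$, so
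$h^\beta$ is finite and attains its minimum value $0$ at the origin. Expanding the
squares shows that
\[
 h^\beta(x)+\tfrac{c}{2\theta}\|x\|^2=\inf_{y\in\dom(h)}F(x,y),
 \qquad F(x,y):=G(y)+\tfrac{1}{2\beta\theta}\|x-\theta y\|^2 .
\]
By \eqref{eq:shift} and $(1-\lambda)^2\le1-\gamma\lambda$, we have
$F((1-\lambda)x,(1-\lambda)y)\le(1-\gamma\lambda)F(x,y)$ for $y\in\dom(h)$. Taking
the infimum over $y$ gives \eqref{eq:shift} with $(h^\beta,\rho/\theta)$ in place of
$(h,\rho)$.
\end{proof}

\subsection{On the Contraction Factor}

For all admissible $\rho$, $\gamma$ and $\mu$, the first estimate in
Theorem~\ref{thm:main}$(b)$ is optimal as a one-step bound when the step size is
small.

\begin{example}[Equality in One Step]
Let $0\le\rho<\mu$ and $\gamma\in\,]0,1]$, let $\nu$ and $c$ be as above, and let
$\beta>0$ satisfy $\beta(\mu-2\nu)\le1$. Define $h:\R\to\R$ by
\[
 h(s):=\tfrac{\mu+c}{2}\max\{|s|^\gamma,s^2\}-\tfrac{c}{2}s^2 .
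\]
Then $h(0)=0$ and $h(s)\ge\frac{\mu}{2}s^2$, so \eqref{eq:qg} holds for every
$\zeta$. Moreover, \eqref{eq:shift} holds because
$(1-\lambda)^2\le(1-\lambda)^\gamma\le1-\gamma\lambda$.

Take $x:=1+\beta\nu$ in \eqref{eq:Phi}. For $s\le0$ we have $\Phi(s)\ge\Phi(0)$, and
for $s>1$ we have $\Phi'(s)\ge\mu-\nu>0$. For $\lambda\in[0,1]$, Bernoulli's
inequality gives
\[
 (1-\lambda)^\gamma\ge(1-\lambda)\big(1+(1-\gamma)\lambda\big)
 =1-\gamma\lambda-(1-\gamma)\lambda^2 .
\]
Together with $\frac{\gamma(\mu+c)}{2}=c+\nu$, this yields
\begin{align*}
 \Phi(1-\lambda)-\Phi(1)
 &=\tfrac{\mu+c}{2}\big((1-\lambda)^\gamma-1\big)+(c+\nu)\lambda
   +\tfrac12\big(\tfrac1\beta-c\big)\lambda^2\\
 &\ge\tfrac12\big(\tfrac1\beta-(\mu-2\nu)\big)\lambda^2\ge0 .
\end{align*}
Hence $1\in\Prox_{\beta h}(1+\beta\nu)$. This step divides the distance to the
minimizer by exactly $1+\beta\nu$.
\qed
\end{example}

\section{Conclusion}\label{sec:conclusion}

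The linear convergence theorem of \cite{KL} has an elementary explanation. On the
sublevel set, $h-\frac{\nu}{2}\|\cdot-\xb\|^2$ does not increase as one moves toward
$\xb$. Absorbing the subtracted quadratic into the proximal term brings the center
of that term closer to $\xb$ by the factor $1/(1+\beta_k\nu)$. A projection then
shows that the next iterate is no farther from $\xb$ than the new center.

\end{document}
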